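\documentclass[final]{siamltex}

\usepackage{amsmath, amssymb}
\newtheorem{remark}[theorem]{Remark}
\let\oldremark\remark
\renewcommand{\remark}{\oldremark\normalfont}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\EE}{\mathbb{E}}

\title{The best possible conditioning of a matrix polynomial with prescribed eigenvalue moduli}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask how well conditioned the eigenvalues of an $n\times n$ complex matrix polynomial of degree $k$ can be when their $nk$ moduli are prescribed and their arguments are free. The eigenvalues are assumed to be simple, finite and nonzero. Their errors are measured in the relative sense, and each coefficient is perturbed relative to its own norm. Split the sorted moduli into $k$ groups of $n$, and let $\rho$ be the largest ratio within a group. We prove that the optimal value of the largest condition number lies between $(\sqrt{\rho}-2)/(nk)$ and $2k^k\rho^{1-1/\min\{n,k+1\}}$. Our main result determines this value, up to factors that depend only on $n$ and $k$, as the exponential of the value of an explicit linear program. We also show that triangular matrix polynomials can miss the optimum by a power of $\rho$, already for $4\times4$ quadratics.
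\end{abstract}

%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{secintro}
Consider a matrix polynomial of size $n\geq 2$ and degree $k\geq1$,
\begin{equation}\label{pol}
P(z)=\sum_{p=0}^k z^pB_p,\qquad B_p\in\mathbb{C}^{n\times n}.
\end{equation}
Its finite eigenvalues are the zeros of $\det P(z)$. We call $P$ \emph{admissible} if it has $N:=nk$ distinct, finite, nonzero eigenvalues. In that case $B_0$ and $B_k$ are nonsingular, and Tisseur's relative condition number \cite{Tis} is defined for every eigenvalue. Throughout the paper, the perturbation of each $B_p$ is measured relative to $\|B_p\|_2$.

Anguas, Bueno and Dopico \cite{ABD} compared this condition number with the homogeneous ones, and the comparison led them to ask when very small and very large eigenvalues can be computed accurately. They studied this for pencils ($k=1$), where they found lower bounds that involve only the modulus of the eigenvalue and the norms of the coefficients. Their bounds imply that no pencil has two well-conditioned eigenvalues of very different magnitudes. So a list of moduli can force ill-conditioning by itself, whatever the coefficients are. For $k\geq2$ some widely spread lists are harmless, as $(z-\epsilon)(z-\epsilon^{-1})$ shows in the scalar case. This suggests three questions.

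\begin{itemize}
\item For which lists $\rr=(r_1,\dots,r_N)$, $0<r_1\leq\dots\leq r_N$, is there a matrix polynomial \eqref{pol} whose eigenvalues have these moduli and are all well conditioned?
\item For a given $\rr$, what is the infimum $K^*(\rr)$ of the largest condition number?
\item Is this optimum reached, at least roughly, by a diagonal or triangular matrix polynomial?
\end{itemize}

We have not found these questions in the literature for $k\geq2$. The closest results locate eigenvalues by means of the tropical roots, which are $k$ numbers determined by the norms $\|B_p\|_2$. When suitable coefficients are well conditioned and the tropical roots are well separated, the eigenvalues gather around these roots in groups whose sizes are multiples of $n$ \cite{BNS,GS,NST}; see also the majorization inequalities in \cite{AGS}. Those results start from hypotheses on the coefficients, whereas ours start from the conditioning of the eigenvalues. Condition numbers are also minimized in robust pole assignment \cite{MX,NK}, but there only feedback modifications of a given system are allowed. Finally, the matrices with the best conditioned eigenvectors are studied in \cite{BBGS}, where the optimum can be taken diagonal.

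Our answers are stated in terms of the \emph{group ratio}
\begin{equation}\label{rho}
\rho:=\max_{1\leq j\leq k}\ \frac{r_{nj}}{r_{n(j-1)+1}}.
\end{equation}
The first question is answered by Theorem \ref{explicit}, which gives
$$\frac{\sqrt\rho-2}{nk}\leq K^*(\rr)\leq 2k^k\rho^{\,1-1/\min\{n,k+1\}}.$$
Thus, for fixed $n$ and $k$, a well-conditioned matrix polynomial exists exactly when the moduli form $k$ groups of $n$ numbers of similar size. The distances between the groups do not enter. The two exponents agree if $k=1$ or $n=2$, but in general $\rho$ does not determine the order of $K^*(\rr)$. Our main result, Theorem \ref{main}, determines this order for every list:
$$16^{-n^2k}\,e^{\mu(\rr)}\leq K^*(\rr)\leq C(n,k)\,e^{\mu(\rr)},$$
where $\mu(\rr)$ is the value of a linear program with $O(n^2k)$ variables whose data are the numbers $\log r_i$. The constants here are large, so this theorem gives the exact rate of growth and not a numerical estimate. The answer to the third question is negative. For instance, there are lists for $n=4$, $k=2$ with $K^*(\rr)=O(\rho^{3/5})$, for which every triangular quadratic has a condition number of order at least $\rho^{2/3}$ (Theorem \ref{triang}).

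Section \ref{secprelim} contains the definitions and some tools. The explicit bounds are proved in Section \ref{secbounds} and the main result in Section \ref{seclp}. Section \ref{secred} deals with reductions to lower degree and to triangular form, and Section \ref{secfinal} with conclusions and open problems.

%%%%%%%%%%%%%%%%%%%%
\section{Eigenvalue condition numbers and tropical polynomials}\label{secprelim}
We first fix some notation. We write $i=a:b$ for $i=a,a+1,\dots,b$, and $\|\cdot\|$ for the Euclidean and spectral norms. The mean value of a function on the circle $|z|=e^t$ is denoted by $\EE_t$. By Jensen's formula,
\begin{equation}\label{jensen}
\EE_t\log|z-\lambda|=\max\{t,\log|\lambda|\}.
\end{equation}
Two complex numbers are \emph{$\delta$-separated} if $|\lambda-\lambda'|\geq\delta\max\{|\lambda|,|\lambda'|\}$. If their arguments differ modulo $2\pi$ by at least $\theta\leq\pi/2$, then they are $(\sin\theta)$-separated.

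The eigenvalues $\lambda_1,\dots,\lambda_N$ are always numbered so that the moduli $r_i=|\lambda_i|$ are nondecreasing, and $t_i:=\log r_i$. For $j=1:k$, the $j$th \emph{group} is $G_j:=\{n(j-1)+1,\dots,nj\}$. Its smallest and largest moduli are $a_j:=r_{n(j-1)+1}$ and $b_j:=r_{nj}$. Hence $b_j\leq a_{j+1}$ and $\rho=\max_j b_j/a_j$.

\subsection{Relative condition numbers}
The relative condition number $\kappa_i$ of $\lambda_i$ is the limit, as $\epsilon\to0$, of the supremum of $|\Delta\lambda_i|/(\epsilon|\lambda_i|)$ over the perturbations with $\|\Delta B_p\|\leq\epsilon\|B_p\|$, $p=0:k$. It has the following expression.

\begin{theorem}{\rm\cite{Tis}}
Let $P$ be admissible, let $x_i$ and $y_i$ be right and left eigenvectors for $\lambda_i$, and let $w(r):=\sum_{p=0}^k\|B_p\|r^p$. Then
\begin{equation}\label{kappa}
\kappa_i=\frac{w(r_i)\|R_i\|}{r_i},\qquad\text{where}\quad R_i:=\frac{x_iy_i^*}{y_i^*P'(\lambda_i)x_i}.
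\end{equation}
\end{theorem}

Recall that $R_i$ is the residue of $P(z)^{-1}$ at its simple pole $\lambda_i$.

\begin{definition}
For an admissible $P$, let $K(P):=\max_i\kappa_i$ and $\Sigma(P):=\sum_i\kappa_i$. For fixed $n$ and $k$, we denote by $K^*(\rr)$ the infimum of $K(P)$ over all admissible $P$ whose eigenvalues have moduli $\rr$. The infimum over the triangular ones is denoted by $K^{\triangle}(\rr)$.
\end{definition}

The next lemma is a relative version of the usual resolvent bound of Bauer--Fike type; see \cite{Chu} for related bounds.

\begin{lemma}\label{resolvent}
If $P$ is admissible, then $\|B_k\|\|B_k^{-1}\|\leq\Sigma(P)$ and, for all $t\in\mathbb{R}$,
\begin{equation}\label{meancond}
\EE_t\log\left(\|P(z)\|\|P(z)^{-1}\|\right)\leq\log K(P)+2N\log2.
\end{equation}
\end{lemma}

\begin{proof}
For $p=0:k-1$, the function $z^pP(z)^{-1}$ vanishes at infinity, so it equals $\sum_i\lambda_i^pR_i/(z-\lambda_i)$. For $p=k$ we multiply the last of these identities by $z$. With $u_i(z):=\max\{|z|,r_i\}/|z-\lambda_i|$, we get
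$$|z|^p\|P(z)^{-1}\|\leq\sum_i r_i^{p-1}\|R_i\|u_i(z),\qquad p=0:k.$$
Multiplying by $\|B_p\|$ and adding gives $w(|z|)\|P(z)^{-1}\|\leq\sum_i\kappa_iu_i(z)$. The first claim follows by letting $z\to\infty$. Since every $u_i\geq1/2$, we have $\sum_iu_i\leq N2^{N-1}\prod_iu_i\leq4^N\prod_iu_i$. Moreover, $\EE_t\log u_i=0$ by \eqref{jensen}. This proves \eqref{meancond}.
\end{proof}

\subsection{Tropical polynomials}
A \emph{tropical polynomial of degree $m$} is a function $F(t)=\max_{p=0:m}(c_p+pt)$, where $c_0,c_m\in\mathbb{R}$ and the other $c_p$ are real or $-\infty$. Equivalently, $F$ is convex and piecewise linear with integer slopes, the first being $0$ and the last $m$. We use the following standard facts (see \cite[Section 3.1]{AGS}). There is a unique expression
$$F(t)=c_m+\sum_{l=1}^m\max\{t,\theta_l\},\qquad\theta_1\leq\dots\leq\theta_m,$$
and the $\theta_l$ are called the \emph{roots} of $F$. The \emph{canonical coefficients} $h_p:=c_m+\sum_{l>p}\theta_l$ form the only concave sequence with $F(t)=\max_p(h_p+pt)$. They satisfy $h_p\geq c_p$ and
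\begin{equation}\label{legendre}
\min_t\,(2F(t)-qt)=h_{\lfloor q/2\rfloor}+h_{\lceil q/2\rceil},\qquad q=0:2m.
\end{equation}
The \emph{tropical roots} $\tau_1\leq\dots\leq\tau_k$ of an admissible $P$ are the exponentials of the roots of $\max_p(\log\|B_p\|+pt)$ \cite{GS}.

%%%%%%%%%%%%%%%%%%%%
\section{Explicit bounds in terms of the group ratio}\label{secbounds}
In this section we show that a large group ratio forces ill-conditioning. We then construct matrix polynomials whose condition numbers are bounded in terms of $\rho$ and $k$ only.

\subsection{A lower bound}
We begin with what is known for pencils. Since the $\kappa_i$ do not change when the variable is scaled, we may arrange that $\|B_0\|=\|B_1\|$, and the bound in \cite{ABD} then reads as follows.

\begin{proposition}{\rm\cite[Section 4.3]{ABD}}
If $P$ is an admissible pencil, then $\kappa_i\geq r_i/\tau_1+\tau_1/r_i$ for $i=1:n$.
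\end{proposition}

For higher degrees, one has to show that each tropical root accounts for exactly $n$ eigenvalues. We do this with the classical rank property of Loewner matrices. No separation of the tropical roots is needed.

\begin{theorem}\label{local}
Let $P$ be admissible. Then, for $j=1:k$ and $i\in G_j$,
$$\frac{1}{\Sigma(P)+2}\leq\frac{r_i}{\tau_j}\leq\Sigma(P)+2.$$
In particular, $\Sigma(P)\geq\sqrt\rho-2$.
\end{theorem}

\begin{proof}
Passing to the reversal $z^kP(1/z)$ inverts the eigenvalues and the tropical roots, and preserves the condition numbers \cite[Lemma 2.4]{ABD}. So it is enough to prove that $q:=a_j/\tau_j$ satisfies $1/q\leq\Sigma(P)+2$, and we may assume $q<1$.

Let $\log\omega$ be the canonical coefficient of index $j-1$ of $\max_p(\log\|B_p\|+pt)$. Then
\begin{equation}\label{omega}
w(r)\geq\omega r^{j-1}\quad(r>0),\qquad\|B_{j-1+\nu}\|\leq\omega\tau_j^{-\nu}\quad(\nu=1:k-j+1).
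\end{equation}
Let $m:=n(j-1)+1$ and $W(z):=z^{1-j}P(z)$. For $i=1:m$, normalize the eigenvectors so that $y_i^*W'(\lambda_i)x_i=1$ and $\|x_i\|=\|y_i\|$. By \eqref{kappa} and \eqref{omega},
\begin{equation}\label{xnorm}
\|x_i\|^2=\frac{\kappa_ir_i^j}{w(r_i)}\leq\frac{\kappa_ia_j}{\omega}.
\end{equation}
For a matrix function $V$, let $\mathcal{L}(V)$ be the $m\times m$ matrix with entries $y_l^*V[\lambda_l,\lambda_i]x_i$. Here the brackets denote a divided difference, which is a derivative if $l=i$. Since $W(\lambda_i)x_i=0$ and $y_l^*W(\lambda_l)=0$, we have $\mathcal{L}(W)=I_m$.

Write $W=W_-+W_+$, where $W_+$ collects the positive powers of $z$. The divided difference of $z^{-\nu}$ is $-\sum_{s=1}^{\nu}\lambda_l^{s-\nu-1}\lambda_i^{-s}$. Therefore the rows of $\mathcal{L}(W_-)$ are combinations of the $n(j-1)$ rows of the block matrix $[\lambda_i^{-s}x_i]_{s=1:j-1,\,i=1:m}$. Thus $I_m-\mathcal{L}(W_+)=\mathcal{L}(W_-)$ is singular, and $\|\mathcal{L}(W_+)\|\geq1$.

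On the other hand, by \eqref{omega}, the $(l,i)$ entry of $\mathcal{L}(W_+)$ has modulus at most
$$\|x_l\|\|x_i\|\sum_{\nu\geq1}\nu a_j^{\nu-1}\omega\tau_j^{-\nu}=\|x_l\|\|x_i\|\frac{\omega}{\tau_j(1-q)^2}.$$
Taking the Frobenius norm and using \eqref{xnorm}, we obtain $1\leq\Sigma(P)q/(1-q)^2$. Hence $1/q-2\leq\Sigma(P)$.
\end{proof}

\subsection{An upper bound}
Our construction is a product of $k$ linear factors. To choose their relative positions we use a theorem of Klyachko. For a nonsingular $n\times n$ matrix $X$, let $s(X)$ be the vector of the logarithms of its singular values, in nondecreasing order.

\begin{theorem}{\rm\cite{Kly}, see also \cite{Ful}}\label{horn}
The set $\mathcal{H}$ of all triples $(s(X),s(Y),s(XY))$, with $X,Y\in\mathbb{C}^{n\times n}$ nonsingular, is a convex cone.
\end{theorem}

The \emph{spread} of a nondecreasing vector is its last entry minus its first. We say that $\alpha_0,\dots,\alpha_k$ is a \emph{chain} for $v_1,\dots,v_k$ if $(\alpha_j,v_j,\alpha_{j-1})\in\mathcal{H}$ for $j=1:k$. From now on,
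$$\gamma:=1-\frac{1}{\min\{n,k+1\}}.$$

\begin{lemma}\label{chain}
If $v_1,\dots,v_k\in\mathbb{R}^n$ are nondecreasing and have spread at most $L$, then they have a chain whose members have spread at most $\gamma L$.
\end{lemma}

\begin{proof}
For fixed $L$, the tuples $(v_1,\dots,v_k)$ that have such a chain form a convex set, by Theorem \ref{horn}. This set is invariant under adding a constant vector to some $v_j$, since we can add the same vector to $\alpha_0,\dots,\alpha_{j-1}$. The nondecreasing vectors with first entry $0$ and last entry at most $L$ form a simplex whose vertices have all their entries in $\{0,L\}$. So we may assume that $v_j$ has $m_j$ entries equal to $L$ and the rest equal to $0$.

Let $e_k:=0$ and $e_{j-1}:=e_j+m_j$. The numbers $e_0,\dots,e_k$ lie in exactly $\nu$ classes modulo $n$, for some $\nu\leq\min\{n,k+1\}$. Take a sequence $(\xi_p)_{p\in\mathbb{Z}}$ with $\xi_{p+1}-\xi_p=L/\nu$ if $p$ lies in one of these classes, and $\xi_{p+1}=\xi_p$ otherwise. Then $\xi_{p+n}=\xi_p+L$. Let $D_j$ be the diagonal matrix that has $\exp\xi_p$ in position $p$ modulo $n$, for $p=e_j+1:e_j+n$. Then $s(D_j^{-1}D_{j-1})=v_j$, so the vectors $s(D_j)$ form a chain. Their spread is $\xi_{e_j+n}-\xi_{e_j+1}=L-L/\nu\leq\gamma L$.
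\end{proof}

\begin{lemma}\label{product}
Let $\lambda_1,\dots,\lambda_N$ be distinct and nonzero, and suppose that any two of them in different groups are $\eta$-separated, where $0<\eta\leq1$. Suppose that the vectors $v_j=(t_i)_{i\in G_j}$ have a chain whose members have spread at most $\log\Gamma$. Then some admissible $P$ with these eigenvalues satisfies $K(P)\leq k2^k\eta^{1-k}\,\Gamma$.
\end{lemma}

\begin{proof}
Let $\alpha_0,\dots,\alpha_k$ be the chain, and choose $H_k$ with $s(H_k)=\alpha_k$. Suppose that $H_j$ has been chosen with $s(H_j)=\alpha_j$. By the definition of $\mathcal{H}$ and unitary invariance, there is a $Y$ with $s(Y)=v_j$ and $s(H_jY)=\alpha_{j-1}$. By the singular value decomposition, we can multiply $Y$ on the right by a unitary matrix so as to obtain a normal matrix $A_j$ with eigenvalues $\lambda_i$, $i\in G_j$. Put $H_{j-1}:=H_jA_j$. In this way,
$$\|A_j\|=b_j,\qquad\|A_j^{-1}\|=1/a_j,\qquad\|H_j\|\|H_j^{-1}\|\leq\Gamma.$$
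The matrix polynomial
$$P(z):=H_k(zI-A_k)\cdots(zI-A_1)$$
has the required eigenvalues. We fix $i\in G_j$ and bound the two factors $w(r_i)$ and $\|R_i\|$ in \eqref{kappa}.

Up to sign, $B_p$ is the sum of the $\binom kp$ products $H_kA_{l_1}\cdots A_{l_m}$ with $m=k-p$ and $l_1>\dots>l_m$. Given one of them, let $e$ be the largest integer in $0:m$ such that $l_\nu=k+1-\nu$ for all $\nu\leq e$. Then $l_\nu\leq k-\nu$ for $\nu>e$, and the product equals
$$H_pA_{p+1}^{-1}\cdots A_{k-e}^{-1}A_{l_{e+1}}\cdots A_{l_m}.$$
Its norm is at most $\|H_p\|\prod_{\nu=e+1}^m(b_{l_\nu}/a_{k+1-\nu})\leq\|H_p\|$. So $\|B_p\|\leq\binom kp\|H_p\|$. In addition, $r_i\|H_p\|\leq\|H_{p-1}\|$ for $p>j$, and $\|H_p\|\leq r_i\|H_{p+1}\|$ for $p<j-1$. It follows that
\begin{equation}\label{wbound}
w(r_i)\leq2^kr_i^{j-1}\max\{r_i\|H_j\|,\|H_{j-1}\|\}.
\end{equation}

For $l=j:k$, let
$$Q_l:=H_k(\lambda_iI-A_k)\cdots(\lambda_iI-A_{l+1}),\qquad U_l:=(-1)^{k-l}Q_l^{-1}H_l.$$
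Then $U_k=I$ and, for $l>j$,
$$U_{l-1}-I=(A_l-\lambda_iI)^{-1}\big((U_l-I)A_l+\lambda_iI\big).$$
Since $A_l$ is normal, $\|(A_l-\lambda_iI)^{-1}\|\leq1/(\eta a_l)\leq1/(\eta b_{l-1})$. By downward induction, $\|U_l-I\|\leq c_lr_i/b_l$, where $c_k=0$ and $c_{l-1}=(c_l+1)/\eta$. Note that $1+c_j\leq k\eta^{j-k}$.

Let $\Pi$ be the orthogonal projector onto the eigenspace of $A_j$ for $\lambda_i$. Then $\|\Pi U_j\|\leq1+c_j$ and, since $\Pi A_j=\lambda_i\Pi$, also $\|\Pi U_jA_j\|\leq(1+c_j)r_i$. We have
$$R_i=(\lambda_iI-A_1)^{-1}\cdots(\lambda_iI-A_{j-1})^{-1}\Pi Q_j^{-1},$$
where each of the first $j-1$ factors has norm at most $1/(\eta r_i)$, and $\pm Q_j^{-1}=U_jH_j^{-1}=U_jA_jH_{j-1}^{-1}$. Therefore
\begin{equation}\label{Rbound}
\frac{\|R_i\|}{r_i}\leq k\eta^{1-k}r_i^{1-j}\min\left\{\frac{\|H_j^{-1}\|}{r_i},\|H_{j-1}^{-1}\|\right\}.
\end{equation}
Multiplying \eqref{wbound} and \eqref{Rbound} gives the result.
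\end{proof}

We can now answer the first question.

\begin{theorem}\label{explicit}
For every list $\rr$ of $nk$ positive moduli,
$$\frac{\sqrt\rho-2}{nk}\leq K^*(\rr)\leq2k^k\rho^{\gamma}.$$
\end{theorem}

\begin{proof}
The lower bound follows from Theorem \ref{local}. For the upper bound, give the eigenvalues in the $j$th group distinct arguments in $[2\pi j/k,\,2\pi j/k+\pi/k]$. In Lemma \ref{product} we can then take $\eta=2/k\leq\sin(\pi/k)$ if $k\geq2$, and $\eta=1$ if $k=1$. In both cases $k2^k\eta^{1-k}=2k^k$. By Lemma \ref{chain}, we can take $\Gamma=\rho^\gamma$.
\end{proof}

If $k=1$ or $n=2$, then $\gamma=1/2$, and $K^*(\rr)$ has the order of $\sqrt\rho$ for large $\rho$. The next result shows that the exponent $1/2$ in the lower bound is always optimal. It also shows that $\gamma$ is asymptotically optimal when either $n$ or $k$ grows.

\begin{proposition}\label{sharp}
\begin{itemize}
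\item[(i)] If $a_j=b_j$ for $j=2:k$, then $K^*(\rr)\leq2k^k\sqrt\rho$.
\item[(ii)] If the moduli in the $j$th group are $a_j,\rho a_j,\dots,\rho a_j$ for $j=1:k$, then
$$nk\,K^*(\rr)\geq\rho^{\frac{k}{k+1}\cdot\frac{n-1}{n}}-2.$$
\end{itemize}
\end{proposition}

\begin{proof}
For (i), let $H_0:=\mathrm{diag}(\sqrt{r_1},\dots,\sqrt{r_n})$, $H_1:=H_0^{-1}$, and $H_j:=H_{j-1}/a_j$ for $j\geq2$. The vectors $s(H_j)$ form a chain, so the previous proof applies with $\Gamma=\sqrt\rho$.

For (ii), let $P$ have moduli $\rr$ and put $S:=\Sigma(P)+2$. By Lemma \ref{resolvent} and Theorem \ref{local},
$$\rho^{k(n-1)}\prod_ja_j^n=\frac{|\det B_0|}{|\det B_k|}\leq\left(S\frac{\|B_0\|}{\|B_k\|}\right)^n=S^n\prod_j\tau_j^n\leq S^{n(k+1)}\prod_ja_j^n,$$
which gives the claim.
\end{proof}

%%%%%%%%%%%%%%%%%%%%
\section{The exact order of the optimal condition number}\label{seclp}
By Proposition \ref{sharp}, the order of $K^*(\rr)$ depends in general on the position of the moduli inside their groups. In this section we find it for every list.

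\subsection{Profiles and a linear program}
In the following definition, $F_c(t)$ models the logarithm of the product of the $c$ largest singular values of $P(z)$ at a typical point of the circle $|z|=e^t$.

\begin{definition}\label{profile}
A \emph{profile} for $\rr$ is a sequence $F_0,\dots,F_n$, where $F_c$ is a tropical polynomial of degree $ck$, such that $F_0=0$, $F_n(t)=\sum_{i=1}^N\max\{t,t_i\}$, and the differences $f_c:=F_c-F_{c-1}$ satisfy $f_1\geq f_2\geq\dots\geq f_n$. Its \emph{width} is $\sup_t(f_1(t)-f_n(t))$. We denote by $\mu(\rr)$ the infimum of the widths of the profiles for $\rr$.
\end{definition}

Since the slopes must be integers, the average of two profiles is usually not a profile. The problem becomes convex when it is written in terms of canonical coefficients.

\begin{lemma}\label{lp}
The number $\mu(\rr)$ is the value of the following linear program in the real variables $\mu$ and $h_{c,p}$, $c=0:n$, $p=0:ck$. Minimize $\mu$ subject to $h_{0,0}=0$, $h_{n,p}=\sum_{i>p}t_i$, and
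\begin{align}
h_{c,p-1}+h_{c,p+1}&\leq2h_{c,p},\label{lp1}\\
h_{c-1,p}+h_{c+1,q}&\leq h_{c,\lfloor(p+q)/2\rfloor}+h_{c,\lceil(p+q)/2\rceil},\label{lp2}\\
h_{1,p}+h_{n-1,q}&\leq h_{n,p+q}+\mu,\label{lp3}
\end{align}
for all indices for which the left-hand sides are defined.
\end{lemma}

\begin{proof}
Condition \eqref{lp1} says that the $h_{c,p}$ are the canonical coefficients of tropical polynomials $F_c$ of degrees $ck$, and the equalities prescribe $F_0$ and $F_n$. The inequality $F_{c-1}+F_{c+1}\leq2F_c$ means that $h_{c-1,p}+h_{c+1,q}\leq2F_c(t)-(p+q)t$ for all $p$, $q$, $t$. By \eqref{legendre}, this is \eqref{lp2}. In the same way, $F_1+F_{n-1}\leq F_n+\mu$ is equivalent to \eqref{lp3}.
\end{proof}

\begin{remark}
The arrays $(h_{c,p})$ resemble the hives of Knutson and Tao \cite{KT}, although the inequalities are different. Speyer \cite{Spe} obtained hives from the sizes of the coefficients of determinants, and the first half of the proof below follows a similar idea. The second half adapts the bordering method used to build a matrix with prescribed spectra for its leading principal submatrices \cite{PS}.
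\end{remark}

\subsection{Comparison of the optimal condition number with the linear program}
The next theorem is the main result of the paper.

\begin{theorem}\label{main}
Let $n\geq2$ and $k\geq1$, and let $\rr$ be a list of $nk$ positive moduli.
\begin{itemize}
\item[(i)] Every admissible $P$ whose eigenvalues have moduli $\rr$ satisfies $K(P)\geq16^{-n^2k}e^{\mu(\rr)}$.
\item[(ii)] Let $\lambda_1,\dots,\lambda_N$ have moduli $\rr$ and be pairwise $\delta$-separated, where $0<\delta\leq1$. Then some admissible $P$ with these eigenvalues satisfies $K(P)\leq Ce^{\mu(\rr)}$, where $C$ depends only on $n$, $k$ and $\delta$.
\end{itemize}
Consequently, $16^{-n^2k}e^{\mu(\rr)}\leq K^*(\rr)\leq C(n,k)\,e^{\mu(\rr)}$.
\end{theorem}

\begin{proof}
We start with (i). Multiplying $P$ by a scalar, we may assume $|\det B_k|=1$. Let $\sigma_1(z)\geq\dots\geq\sigma_n(z)$ be the singular values of $P(z)$, and put
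$$M_c(t):=\EE_t\log(\sigma_1\cdots\sigma_c),\qquad E:=N\log2.$$
Then $M_0=0$, $M_n(t)=\sum_i\max\{t,t_i\}$ by \eqref{jensen}, and
\begin{equation}\label{Mineq}
M_{c-1}+M_{c+1}\leq2M_c,\qquad M_1+M_{n-1}-M_n\leq\log K(P)+2E.
\end{equation}
The first inequality holds because $\sigma_{c+1}\leq\sigma_c$, and the second is \eqref{meancond}.

For $c=1:n-1$, the $c$th compound of $P(z)$ is a matrix polynomial $X_c(z)=\sum_{p=0}^{ck}z^pX_{c,p}$. Its first and last coefficients are nonsingular, and $\|X_c(z)\|=\sigma_1(z)\cdots\sigma_c(z)$. Let $T_c(t):=\max_p(\log\|X_{c,p}\|+pt)$, which is a tropical polynomial of degree $ck$. We claim that
\begin{equation}\label{TM}
|T_c-M_c|\leq E.
\end{equation}
The triangle inequality gives $M_c\leq T_c+\log(N+1)\leq T_c+E$. For the other direction we use Mahler's inequality \cite{Mah}: the coefficients of a scalar polynomial $g$ of degree at most $N$ have modulus at most $2^N\exp(\EE_0\log|g|)$. Given $t$, take $p$ attaining $T_c(t)$, and unit vectors $x$, $y$ with $y^*X_{c,p}x=\|X_{c,p}\|$. The choice $g(z)=y^*X_c(e^tz)x$ gives $T_c(t)\leq M_c(t)+E$.

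Now put $T_0:=0$, $T_n:=M_n$, and $F_c:=T_c+2Ec(n-c)$ for $c=0:n$. The second difference of $2Ec(n-c)$ with respect to $c$ is $-4E$. By \eqref{Mineq} and \eqref{TM}, we get $F_{c-1}+F_{c+1}\leq2F_c$, so the $F_c$ form a profile. Its width is at most
$$\log K(P)+2E+2E+4E(n-1)=\log K(P)+4nE.$$
This proves (i). Applied to any admissible diagonal $P$ with moduli $\rr$, it also shows that the linear program is feasible. Since widths are nonnegative, its minimum is attained.

We now prove (ii). We write $\lesssim$ and $\asymp$ for inequalities and equalities up to positive factors that depend only on $n$, $k$ and $\delta$. Take a profile of width $\mu(\rr)$, with canonical coefficients $h_{c,p}$, and put $g_c(z):=\exp f_c(\log|z|)$. Thus $g_1\geq\dots\geq g_n\geq e^{-\mu(\rr)}g_1$.

\emph{Choice of the leading principal minors.} Let $Z_n:=\{\lambda_1,\dots,\lambda_N\}$. For $c=1:n-1$, let $Z_c$ be a set of $ck$ points whose moduli are the exponentials of the roots of $F_c$. There are at most $nN$ points in total. So we can choose their arguments one at a time, each at distance at least $\pi/(nN)$ from all the previous ones and from those in $Z_n$. Then all the points are pairwise $\epsilon$-separated, with $\epsilon:=\min\{\delta,\sin(\pi/(nN))\}$. Define
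$$\Delta_0:=1,\qquad\Delta_c(z):=e^{h_{c,ck}}\prod_{\zeta\in Z_c}(z-\zeta),\qquad\varphi_c:=\Delta_c/\Delta_{c-1}.$$
Around each point $\zeta$ of $Z_1\cup\dots\cup Z_n$ take the open disc $\mathbb{D}_\zeta$ of radius $\epsilon|\zeta|/4$. These discs have disjoint closures. Let $\Omega$ be the set of nonzero complex numbers that lie in none of them. For $z\in\Omega$ we have $|z-\zeta|\asymp\max\{|z|,|\zeta|\}$. Moreover, the slopes of $f_c$ lie in $[-N,N]$. Hence
\begin{equation}\label{compar}
|\varphi_c(z)|\asymp g_c(z)\ \text{ on }\Omega,\qquad g_c(z)\asymp g_c(\zeta)\ \text{ on }\overline{\mathbb{D}_\zeta}.
\end{equation}

\emph{Bordering.} For $c=1:n$, we construct a $c\times c$ matrix polynomial $P_c$ of degree $k$ such that
\begin{equation}\label{induct}
\det P_c=\Delta_c,\qquad\|P_c(z)\|\lesssim g_1(z)\ \text{ and }\ \|P_c(z)^{-1}\|\lesssim1/g_c(z)\ \text{ on }\Omega.
\end{equation}
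We begin with $P_1:=\Delta_1$. Suppose that $P_c$ has been constructed and $c<n$. Each $\zeta\in Z_c$ is a simple eigenvalue of $P_c$. Choose right and left eigenvectors with $y_\zeta^*P_c'(\zeta)x_\zeta=1$ and $\|x_\zeta\|=\|y_\zeta\|$, so that the residue of $P_c^{-1}$ at $\zeta$ is $x_\zeta y_\zeta^*$. Choose $\beta_\zeta\in\mathbb{C}$ so that the residue of $\varphi_{c+1}$ at $\zeta$ is $-\beta_\zeta^2$. We estimate both residues by integrating over $\partial\mathbb{D}_\zeta\subset\Omega$. By \eqref{compar} and \eqref{induct},
$$|\beta_\zeta|^2\|x_\zeta\|^2\lesssim|\zeta|^2\,\frac{g_{c+1}(\zeta)}{g_c(\zeta)}\leq|\zeta|^2.$$
Therefore the column and the row
$$u(z):=\sum_{\zeta\in Z_c}\frac{\beta_\zeta x_\zeta}{z-\zeta},\qquad v(z):=\sum_{\zeta\in Z_c}\frac{\beta_\zeta y_\zeta^*}{z-\zeta}$$
have norms $\lesssim1$ on $\Omega$. Define
$$P_{c+1}:=\begin{bmatrix}I&0\\ v&1\end{bmatrix}\begin{bmatrix}P_c&0\\0&\varphi_{c+1}\end{bmatrix}\begin{bmatrix}I&u\\0&1\end{bmatrix}=\begin{bmatrix}P_c&P_cu\\ vP_c&vP_cu+\varphi_{c+1}\end{bmatrix}.$$
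The two outer factors and their inverses have norms $\lesssim1$ on $\Omega$. Since $g_1\geq g_c\geq g_{c+1}$, the three properties in \eqref{induct} hold for $c+1$.

It remains to check that $P_{c+1}$ is a polynomial of degree $k$. Since $P_c(\zeta)x_\zeta=0$ and $y_\zeta^*P_c(\zeta)=0$, both $P_cu$ and $vP_c$ are polynomials of degree less than $k$. The corner entry is $O(z^k)$ at infinity, and its only possible finite poles are simple poles at the points $\zeta\in Z_c$. The value of $P_cu$ at $\zeta$ is $\beta_\zeta P_c'(\zeta)x_\zeta$ plus a vector in the range of $P_c(\zeta)$. So the residue of $vP_cu$ at $\zeta$ is $\beta_\zeta^2\,y_\zeta^*P_c'(\zeta)x_\zeta=\beta_\zeta^2$, which cancels the residue of $\varphi_{c+1}$. This completes the induction.

\emph{The condition numbers.} The matrix polynomial $P:=P_n$ is admissible and has eigenvalues $\lambda_1,\dots,\lambda_N$. By \eqref{compar} and the maximum principle in each $\mathbb{D}_\zeta$, the bound $\|P(z)\|\lesssim g_1(z)$ holds for all $z\neq0$. Cauchy's estimates then give $w(r_i)\lesssim g_1(\lambda_i)$. Integrating $P^{-1}$ over $\partial\mathbb{D}_{\lambda_i}$ gives $\|R_i\|\lesssim r_i/g_n(\lambda_i)$. By \eqref{kappa},
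$$\kappa_i\lesssim g_1(\lambda_i)/g_n(\lambda_i)\leq e^{\mu(\rr)},$$
which proves (ii). The last assertion follows by taking equally spaced arguments and $\delta=\sin(\pi/N)$.
\end{proof}

The linearity of the program has consequences for $K^*$ that are not apparent from its definition. In the next statement, powers and products of sorted lists are taken entrywise.

\begin{corollary}\label{conseq}
For fixed $n$ and $k$, and any lists $\rr$ and $\rr'$,
\begin{itemize}
\item[(i)] $\lim_{s\to\infty}s^{-1}\log K^*(\rr^s)=\mu(\rr)$;
\item[(ii)] $\frac12\log\rho\leq\mu(\rr)\leq\gamma\log\rho$;
\item[(iii)] $K^*(\rr\rr')\leq C\,K^*(\rr)K^*(\rr')$, where $C$ depends only on $n$ and $k$.
\end{itemize}
\end{corollary}

\begin{proof}
The constraints in Lemma \ref{lp} are linear and homogeneous in $\mu$, the $h_{c,p}$ and the $t_i$ together. Hence $\mu(\rr^s)=s\mu(\rr)$ for $s>0$, and $\mu(\rr\rr')\leq\mu(\rr)+\mu(\rr')$. With Theorem \ref{main}, this gives (i) and (iii). Part (ii) follows from (i) and Theorem \ref{explicit}.
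\end{proof}

%%%%%%%%%%%%%%%%%%%%
\section{The cost of reducing a matrix polynomial to a simpler form}\label{secred}
Matrix polynomials are often replaced by simpler ones with the same eigenvalues. Our lower bounds depend only on the moduli, so they apply to every such replacement, however it is constructed.

\subsection{Reduction to lower degree}
Let $q>1$ and $r_i=q^j$ for $i\in G_j$. Then $\rho=1$, and $K^*(\rr)\leq2k^k$ by Theorem \ref{explicit}. Now let $Q$ be any admissible matrix polynomial with the same moduli, of degree $\ell<k$ and size $m=nk/\ell$. Its first group contains $r_1=q$ and $r_m=q^{\lceil k/\ell\rceil}$. By Theorem \ref{local},
$$nk\,K(Q)\geq q^{(\lceil k/\ell\rceil-1)/2}-2,$$
which is unbounded as $q\to\infty$. For $\ell=1$ this obstruction follows already from \cite{ABD}, and it is consistent with the use of several scaled linearizations in \cite{GS,Per}. The inequality shows that no intermediate degree avoids it.

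\subsection{Reduction to triangular form}
Every regular complex matrix polynomial has the same elementary divisors as a triangular one of the same size and degree \cite{TTZ}. In the admissible case, a diagonal one is obtained by distributing the eigenvalues among the diagonal entries. The next theorem shows that every such choice can be far from optimal. Part (i) uses the extremal example for the ruler folding problem of Hopcroft, Joseph and Whitesides \cite{HJW}.

\begin{theorem}\label{triang}
Let $\rho>1$.
\begin{itemize}
\item[(i)] Let $n=2$ and let $k\geq3$ be odd. There is a list $\rr$ with group ratio $\rho$ such that
$$K^*(\rr)\leq2k^k\rho^{1/2}\quad\text{and}\quad K^\triangle(\rr)\geq16^{-k}\rho^{k/(k+1)}.$$
\item[(ii)] Let $n=4$, $k=2$ and $\rr=(1,\rho,\rho,\rho,\rho^2,\rho^2,\rho^3,\rho^3)$. Then, for an absolute constant $C$,
$$K^*(\rr)\leq C\rho^{3/5}\quad\text{and}\quad K^\triangle(\rr)\geq4^{-8}\rho^{2/3}.$$
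\end{itemize}
\end{theorem}

\begin{proof}
Put $L:=\log\rho$. In (i), write $k=2m-1$, and choose $\rr$ with $a_{j+1}=\rho b_j$ and
$$\log(b_j/a_j)=L\ \text{ for odd }j,\qquad\log(b_j/a_j)=(1-1/m)L\ \text{ for even }j.$$
In both parts, the $t_i$ of consecutive groups are then separated by an interval of length $L$.

We first prove the lower bounds. Let $P$ be triangular and admissible with moduli $\rr$, and let $M:=\log K(P)+2N\log2$. We must show that $M\geq kL/(k+1)$ in (i) and $M\geq2L/3$ in (ii). So we may assume $M<L$. Each diagonal entry $P_{cc}$ has degree $k$. By \eqref{jensen}, the functions $\phi_c(t):=\EE_t\log|P_{cc}|$ are tropical polynomials of degree $k$, and their roots together are $t_1,\dots,t_N$. Since $P$ is triangular, $|P_{cc}/P_{dd}|\leq\|P\|\|P^{-1}\|$. So \eqref{meancond} gives $|\phi_c-\phi_d|\leq M$ for all $c$ and $d$.

On the interval between the groups $j$ and $j+1$, the slopes of $\phi_1,\dots,\phi_n$ are integers with sum $nj$. If they were not all equal to $j$, two of them would differ by at least $2$, and this would force $M\geq L$. Hence each $\phi_c$ has exactly one root in each group. Its canonical coefficients $\phi_{c,j}$ are the intercepts of its linear pieces. Comparing the pieces of slope $j$, we get
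\begin{equation}\label{intercepts}
|\phi_{c,j}-\phi_{d,j}|\leq M,\qquad j=0:k.
\end{equation}
Recall also that $\phi_{c,j-1}-\phi_{c,j}$ is the $j$th root of $\phi_c$.

In (i), the numbers $d_j:=\phi_{1,j}-\phi_{2,j}$ lie in $[-M,M]$, and $|d_j-d_{j-1}|=\log(b_j/a_j)$. If two consecutive steps $d_j-d_{j-1}$ have the same sign, then $2M\geq(2-1/m)L$. Otherwise the signs alternate, and
$$2M\geq|d_k-d_0|=mL-(m-1)(1-1/m)L=(2-1/m)L.$$
In both cases $M\geq kL/(k+1)$.

In (ii), three of the four functions $\phi_c$ have the root $L$, and two have the root $3L$. So some $\phi_c$ has both. Let $\phi_d$ have the root $0$, and let $\phi_e$ have the root $2L$. By \eqref{intercepts},
$$3M\geq(\phi_{c,0}-\phi_{d,0})+(\phi_{d,1}-\phi_{e,1})+(\phi_{e,2}-\phi_{c,2})=2L.$$

We turn to the upper bounds. In (i), we apply Theorem \ref{explicit}. In (ii), by Theorem \ref{main} and the homogeneity of $\mu$, it suffices to find a profile of width $3$ when $L=5$. Let $\tilde f_1,\dots,\tilde f_4$ be the continuous functions that are constant for $t\leq0$, have slope $2$ for $t\geq15$, and interpolate linearly the following values:
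$$\begin{array}{c|rrrrrrrrr}
t&0&2&3&4&5&10&12&13&15\\ \hline
\tilde f_1&1&1&1&2&3&8&10&11&15\\
\tilde f_2&1&1&1&1&2&7&9&11&15\\
\tilde f_3&0&0&1&1&0&5&9&11&13\\
\tilde f_4&-2&0&0&0&0&5&9&10&12
\end{array}$$
Put $f_c:=\tilde f_c+65/4$ and $F_c:=f_1+\dots+f_c$. On the ten successive intervals, the slopes are
$$\begin{array}{c|cccccccccc}
F_1&0&0&0&1&1&1&1&1&2&2\\
F_2&0&0&0&1&2&2&2&3&4&4\\
F_3&0&0&1&1&1&3&4&5&5&6\\
F_4&0&1&1&1&1&4&6&6&6&8
\end{array}$$
So $F_c$ is a tropical polynomial of degree $2c$. The roots of $F_4$ are $0,5,5,5,10,10,15,15$, and $F_4(0)=65$ is their sum, so $F_4(t)=\sum_i\max\{t,t_i\}$. Finally, the first table shows that $f_1\geq f_2\geq f_3\geq f_4\geq f_1-3$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{secfinal}
We have studied how much ill-conditioning is forced by the moduli of the eigenvalues of a matrix polynomial, for simple, finite, nonzero eigenvalues and coefficientwise relative perturbations. For fixed size $n$ and degree $k$, all the eigenvalues can be well conditioned precisely when their moduli form $k$ groups of $n$ comparable numbers. For an arbitrary list, a linear program gives the best attainable condition number up to factors that depend only on $n$ and $k$. Lowering the degree, or imposing a triangular form, can increase this optimum by an unbounded factor.

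Three problems remain open. We do not know whether the constants in Theorem \ref{main} can be made polynomial in $n$, as they are in Theorem \ref{explicit}. For $n\geq3$ and $k\geq2$, we have only located the supremum of $\mu(\rr)/\log\rho$ between $\frac{k}{k+1}\cdot\frac{n-1}{n}$ and $\gamma$. Finally, we have not determined the optimum when the eigenvalues themselves are prescribed and some of them are very close in the relative sense.

\end{document}
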